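\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\kb}{\mathbf{k}}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Or}{{\rm O}}
\newcommand{\oor}{{\rm o}}
\newcommand{\op}{{\rm o}_{\rm P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Estimation of entropy-type integral functionals\\ from corrupted samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integrated polynomials of densities, such as those defining the R\'enyi entropy and the density power divergence, can be estimated by counting $\ep$-close observations. We ask how many records an adversary may overwrite before these functionals become harder to estimate. For bounded densities satisfying an $\alpha$-H\"older condition in $L_2(R^d)$, we find the minimax rate for every order of the functional and every number of corrupted records. The number that can be tolerated is the reciprocal of the error attainable from clean data. For $\alpha<d/4$, there is a range in which the error is polynomially larger than the clean error plus the corrupted fraction. Inside this range, Huber contamination is easier by exactly a power of $\log n$. For the integrated squared density, we also obtain the exact asymptotic minimax constant. On the line, and for small $\alpha$ in dimensions two and three, it is attained by an estimator based on a maximum matching of $\ep$-close pairs. From dimension six on, weighted matchings give a smaller constant.
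\end{abstract}

\noindent\emph{AMS 2020 subject classification:} 62G05, 62G35, 62C20, 94A17

\section{Introduction}

Consider two densities $p_X$ and $p_Y$ on $R^d$. For a pair of non-negative integers $\kb=(k_1,k_2)$ with $k:=k_1+k_2\geq2$, the corresponding R\'enyi entropy functional is
$$
q_\kb=q_{k_1,k_2}:=\int_{R^d}p_X(x)^{k_1}p_Y(x)^{k_2}dx .
$$
By an \emph{entropy-type functional of order $k$} we mean a linear combination $q=\sum_{k_1+k_2=k}a_\kb q_\kb$ whose coefficients are not all zero. One example is the density power divergence
$$
D_k:=\frac1{k-1}q_{k,0}-\frac k{k-1}q_{1,k-1}+q_{0,k}.
$$
The characteristics $h_\kb:=\log(q_\kb)/(1-k)$ include the R\'enyi entropy $h_{k,0}$ and the differential variability $h_{1,1}$.

K\"allberg and Seleznjev (2012), continuing K\"allberg et al.\ (2012), estimate such functionals by counting groups of $\ep$-close observations. They reach densities of low regularity by letting $n\ep^d\to0$. Almost all observations are then isolated, and the estimate rests on a few near-coincidences. One of their applications is approximate matching in databases, where duplicated, merged, or falsified records create and destroy precisely these near-coincidences. It is therefore natural to ask how many bad records the estimation problem can bear.

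In this paper, we answer this question when $m$ records are overwritten by an adversary who has seen the data. On bounded densities, $q$ is Lipschitz in total variation, which suggests that the error is the clean error plus $m/n$. We show that this is true for all $m$ if and only if the smoothness $\alpha$ is at least $d/4$. In general, one must add the term
$$
(m/n^k)^{2\alpha/(2\alpha+(k-1)d)} .
$$
For outliers drawn independently of the data, this term decreases only by a logarithmic factor, which we determine. For $q_{2,0}$, we find the exact asymptotics of the minimax risk in the whole range where the new term dominates.

Estimation from clean data is well studied, see, e.g., Bickel and Ritov (1988), Birg\'e and Massart (1995), Kerkyacharian and Picard (1996), and Gin\'e and Nickl (2008). Goldenshluger and Lepski (2020) treat $L_p$-norms over Nikolskii classes. We claim no novelty for the case $m=0$. Under contamination, Chen et al.\ (2018) bound the risk from below by the clean risk and the total variation modulus of continuity. Liu and Gao (2019) and Uppal et al.\ (2020) obtain rates for estimation of the density itself. The phenomena closest to ours occur in testing. An intermediate regime appears in tolerant testing (Canonne et al., 2022, Kania et al., 2025), and Canonne et al.\ (2023) separate adaptive from oblivious contamination in Gaussian mean testing. Blanc and Valiant (2024) use the fact that an adaptive adversary can erase the collisions in a discrete sample. We are not aware of earlier minimax rates or constants for the functionals $q$ under either kind of contamination.

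Several of our tools have precedents. Paninski (2008) uses a coincidence statistic with bounded differences, and Kasiviswanathan et al.\ (2013) stabilize edge counts by flow problems. Acharya et al.\ (2018) derive lower bounds from couplings in Hamming distance. The logarithmic factor comes from moment matching and polynomial approximation, as in Lepski et al.\ (1999) and Wu and Yang (2016). The duality behind the exact constant is that of optimal recovery (Donoho, 1994).

We now fix the notation. For $0<\alpha\leq1$ and $K,M>0$, let $\Hc$ be the set of densities $p$ on $R^d$ such that
$$
p\leq M,\qquad \|p(\cdot+h)-p\|_2\leq K|h|^\alpha\quad\mbox{for }|h|\leq1 .
$$
These are the densities bounded by $M$ in the class $H_2^{(\alpha)}(K)$ of K\"allberg and Seleznjev (2012). Let $Z=(X_1,\ldots,X_n,Y_1,\ldots,Y_n)$ consist of independent i.i.d.\ samples from $p_X,p_Y\in\Hc$. Write $d_H(Z,Z')$ for the number of records in which two data sets differ. An \emph{$m$-corruption} of $Z$ is any random data set $Z'$, depending on $Z$ in an arbitrary way, with $d_H(Z,Z')\leq m$. The minimax risk is
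$$
\Rc_{n,m}(q):=\inf_{\hat q}\ \sup_{p_X,p_Y\in\Hc}\ \sup_{Z'}\ \Ex|\hat q(Z')-q| ,
$$
where $Z'$ runs over the $m$-corruptions. In one-sample problems, the second sample and the second argument of all functions below can be deleted.

A statistic is \emph{$s$-stable} if replacing one record changes it by at most $s$. An $m$-corruption then adds at most $ms$ to its error. We put $d_k:=(k-1)d$ and $\lambda:=n\ep^d$, and denote the volume of the unit ball by $b_1(d)$. Positive constants $c,C$, as well as the constants in $\asymp$, may depend on fixed parameters, but not on $n$, $m$, or the densities.

Our aim is to determine what accuracy is possible when $\alpha,K,M$, and the amount of corruption are known. Adaptation to these parameters is not considered.

Section \ref{sec:rates} gives the minimax rates, and Section \ref{sec:const} gives the exact constant for $q_{2,0}$. In Section \ref{sec:app}, the results are applied to divergence, entropy, and private release of these characteristics. All proofs are collected in Section \ref{sec:proofs}.

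\section{Robust estimation of the R\'enyi entropy functional $q_\kb$}\label{sec:rates}

The usual $U$-statistics are unsuitable here, since $m$ coinciding records produce $\binom mk$ close $k$-tuples. We use a count that one record can change only by a bounded amount. This introduces a bias, which we remove by a second, much more stable, statistic.

We describe the second statistic first. Let $F$ be infinitely differentiable on $[-1,M+1]^2$ with $F(0)=0$. Denote its $C^4$-norm on this square by $\|F\|$, and put
$$
I(F):=\int_{R^d}F(p_X(x),p_Y(x))dx .
$$
After multiplication by a fixed cutoff equal to $1$ on $[0,M]^2$, we regard $F$ as an element of $C_c^\infty(R^2)$. Let $\Sigma_j$ and $\Sigma'_j$ be the $j$th partial sums of two independent sequences of independent standard exponential variables, with $\Sigma_0=\Sigma_0'=0$. For $0<s\leq1$, divide $R^d$ into a grid of cubes $\mathsf c$ of volume $1/(ns)$, and let $N_{\mathsf c}^X$ and $N_{\mathsf c}^Y$ be the counts of the two samples in $\mathsf c$. For $G\in C_c^\infty(R^2)$ with $G(0)=0$, define
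$$
G_s(i,j):=\Ex\, G(s\Sigma_i,s\Sigma_j'),\qquad S_s(G):=\frac1{ns}\sum_{\mathsf c}G_s(N^X_{\mathsf c},N^Y_{\mathsf c}).
$$
Our estimator of $I(F)$ is
$$
\hat I(F):=S_1(F)-\int_0^1S_s(\Lc F)\,ds,\qquad \Lc:=t_1\partial_1^2+t_2\partial_2^2 .
$$
Here $\Lc$ is the generator of a pair of Feller branching diffusions. The integral over $s$ cancels the bias of the plug-in term $S_1(F)$, while $\hat I(F)$ remains $C\|F\|/n$-stable.

Next, let
\begin{equation}\label{eps}
\rho_n:=n^{-2k\alpha/(4\alpha+d_k)},\qquad \bar m:=\max(m,\rho_n^{-1}),\qquad \ep:=(\bar m/n^k)^{1/(2\alpha+d_k)} .
\end{equation}
We speak of the \emph{sparse case} if $\alpha<d/4$ and $\lambda\leq1$. In this case, let $V_\kb$ be the number of cubes, in a grid of side $\ep$, that contain at least $k_1$ records of the first sample and at least $k_2$ of the second. Let $\pi_j(t)$ be the probability that a Poisson variable with mean $t$ is at least $j$, extended to an entire function of $t$. Set
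$$
\hat Q_\kb:=\frac{k_1!\,k_2!}{n\lambda^{k-1}}V_\kb+\hat I(F_\kb),\qquad
F_\kb(t):=t_1^{k_1}t_2^{k_2}-\frac{k_1!\,k_2!}{\lambda^k}\pi_{k_1}(\lambda t_1)\pi_{k_2}(\lambda t_2).
$$
Outside the sparse case, set $\hat Q_\kb:=\hat I(t_1^{k_1}t_2^{k_2})$.

\begin{theorem}\label{th:rate}
Let $q$ be an entropy-type functional of order $k\geq2$. For all large $n$ and all $0\leq m\leq n$,
$$
\Rc_{n,m}(q)\asymp r_{n,m}:=n^{-1/2}+\rho_n+\frac mn+\Big(\frac m{n^k}\Big)^{2\alpha/(2\alpha+d_k)} .
$$
The rate is attained by $\sum a_\kb\hat Q_\kb$.
\end{theorem}

For $\alpha\geq d/4$, the rate is $n^{-1/2}+m/n$. For $\alpha<d/4$, there are three regimes:
$$
\Rc_{n,m}(q)\asymp
\begin{cases}
\rho_n, & m\leq\rho_n^{-1},\\
(m/n^k)^{2\alpha/(2\alpha+d_k)}, & \rho_n^{-1}\leq m\leq n^{1-2\alpha/d},\\
m/n, & m\geq n^{1-2\alpha/d}.
\end{cases}
$$
Hence, for all $k$, $\alpha$, and $d$,
$$
\Rc_{n,m}(q)=\Or(\Rc_{n,0}(q))\quad\mbox{if and only if}\quad m=\Or(1/\Rc_{n,0}(q)).
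$$
The modulus of continuity would suggest the threshold $n\Rc_{n,0}(q)$, which grows as the densities become rougher. The true threshold decreases.

One may suspect that the middle regime arises only because the adversary sees the data. To examine this, consider the model of Huber (1964). The observations are i.i.d.\ from $(1-\delta)\mathcal P_X+\delta\mathcal G$, where $\mathcal P_X$ has density $p_X\in\Hc$ and $\mathcal G$ is an arbitrary distribution. Denote the corresponding minimax mean absolute error by $\Rc^H_{n,\delta}$.

\begin{theorem}\label{th:huber}
Let $\alpha<d/4$ and $k\geq2$. If $n^{\kappa}\rho_n^{-1}\leq n\delta\leq n^{1-2\alpha/d-\kappa}$ for a fixed $\kappa>0$, then
$$
\Rc^H_{n,\delta}(q_{k,0})\asymp\Big(\frac{\delta}{(n\log n)^{k-1}}\Big)^{2\alpha/(2\alpha+d_k)}\quad\mbox{as }n\to\infty .
$$
\end{theorem}

This is smaller than the adversarial risk with $m=\lfloor n\delta\rfloor$ by the factor $(\log n)^{2\alpha(k-1)/(2\alpha+d_k)}$. It still exceeds $\rho_n+\delta$ by a power of $n$.

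\section{Robust estimation of the quadratic functional $q_{2,0}$}\label{sec:const}

In this section, we consider one sample and the middle regime
\begin{equation}\label{range}
\alpha<d/4,\qquad m/n^{4\alpha/(4\alpha+d)}\to\infty,\qquad m/n^{1-2\alpha/d}\to0 .
\end{equation}
It is convenient to replace the scale in \eqref{eps} by
\begin{equation}\label{eps2}
\ep:=\Big(\frac{8m}{K^2n^2}\Big)^{1/(2\alpha+d)} .
\end{equation}

Let $\Wc$ be the set of even, bounded, compactly supported Borel functions $w$ on $R^d$ with $\int w=1$. Write $w_\pm$ for the positive and negative parts, and let $\osc(w):=\sup w_++\sup w_-$. A \emph{matching} is a collection of disjoint pairs of records. Define
$$
W:=\max_{\mathcal M}\sum_{\{i,j\}\in\mathcal M}w_+\Big(\frac{x_i-x_j}\ep\Big)-\max_{\mathcal M}\sum_{\{i,j\}\in\mathcal M}w_-\Big(\frac{x_i-x_j}\ep\Big),
$$
where both maxima are taken over all matchings. For the bias correction, put
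$$
u_j(x_1,\ldots,x_j):=\sum_{A\subset\{1,\ldots,j\}}(-1)^{j-|A|}W((x_i)_{i\in A}),
$$
$$
c_j:=\ep^{-d(j-1)}\int u_j(0,x_2,\ldots,x_j)dx_2\cdots dx_j,\qquad
F_w(t):=2\sum_{j\geq3}\frac{c_j}{j!}\lambda^{j-2}t^j .
$$
The numbers $c_j$ depend only on $w$, and the series converges for small $\lambda$.

Recall that a \emph{variogram} is a continuous, even, conditionally negative definite real function that vanishes at $0$. Let $\Gamma$ be the set of variograms $\gamma$ on $R^d$ such that $\gamma(h)\leq|h|^{2\alpha}$ for all $h$. Denote the largest and the smallest values of $\int w\gamma$ over $\gamma\in\Gamma$ by $\beta^+(w)$ and $\beta^-(w)$. We introduce the estimator
$$
\hat Q_w:=\frac{2W}{n^2\ep^d}-\hat I(F_w)+\frac{K^2\ep^{2\alpha}}4\big(\beta^+(w)+\beta^-(w)\big)
$$
and the characteristics
$$
\Lambda(w):=\osc(w)+\beta^+(w)-\beta^-(w),\qquad \Lambda:=\inf_{w\in\Wc}\Lambda(w).
$$
The number $\Lambda$ depends only on $\alpha$ and $d$.

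\begin{theorem}\label{th:const}
Assume \eqref{range}, and let $\ep$ be given by \eqref{eps2}.
\begin{itemize}
\item[(i)] For each $w\in\Wc$, uniformly over $p_X\in\Hc$ and all $m$-corruptions,
$$
\Ex|\hat Q_w(Z')-q_{2,0}|\leq(\Lambda(w)+\oor(1))K^2\ep^{2\alpha}/4 .
$$
\item[(ii)] We have $\Lambda>0$ and
$$
\Rc_{n,m}(q_{2,0})\sim\frac{\Lambda K^2}4\Big(\frac{8m}{K^2n^2}\Big)^{2\alpha/(2\alpha+d)}\quad\mbox{as }n\to\infty .
$$
\end{itemize}
\end{theorem}

The simplest choice of $w$ is the uniform density on a ball of radius $r$. Then $W$ is proportional to the largest number of disjoint $r\ep$-close pairs. Since $0$ and $|h|^{2\alpha}$ belong to $\Gamma$, we get $\Lambda(w)=1/(b_1(d)r^d)+dr^{2\alpha}/(d+2\alpha)$. The minimum over $r$ is attained at $r_0$ and equals $\Lambda_0$, where
$$
r_0:=\Big(\frac{d+2\alpha}{2\alpha\, b_1(d)}\Big)^{1/(2\alpha+d)},\qquad \Lambda_0:=r_0^{2\alpha} .
$$
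If $\Lambda=\Lambda_0$, the estimator based on disjoint close pairs is asymptotically minimax among all estimators. The next theorem describes when this happens.

\begin{theorem}\label{th:ball}
\begin{itemize}
\item[(i)] The equality $\Lambda=\Lambda_0$ holds if and only if there is a continuous positive definite function $f$ on $R^d$ such that
\begin{equation}\label{crit}
f(h)=1-|h|^{2\alpha}\ \mbox{ for }|h|\leq1,\qquad 1-|h|^{2\alpha}\leq f(h)\leq0\ \mbox{ for }|h|>1 .
\end{equation}
\item[(ii)] We have $\Lambda=\Lambda_0$ if $d\leq2$ and $\alpha\leq1/4$, and also if $d=3$ and $\alpha$ is small enough.
\item[(iii)] If $d\geq6$, then $\Lambda<\Lambda_0$ for every $\alpha$.
\end{itemize}
\end{theorem}

In particular, for $d=1$ and the whole range \eqref{range},
\begin{equation}\label{line}
\Rc_{n,m}(q_{2,0})\sim\frac{K^2}4\Big(\frac{2(1+2\alpha)}{\alpha}\cdot\frac m{K^2n^2}\Big)^{2\alpha/(2\alpha+1)} .
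\end{equation}

\noindent\textbf{Remark 1.} {\it (i)} The constant in Theorem \ref{th:const} does not depend on the bound $M$.

\noindent{\it (ii)} The correction $\hat I(F_w)$ is $\Or(\lambda)$ for every data set, so it can be omitted when $\lambda=\oor(\ep^{2\alpha})$.

\noindent{\it (iii)} We have not decided whether \eqref{crit} can be satisfied for the remaining values of $\alpha$ when $2\leq d\leq5$. We have no closed form for $\Lambda$ when it cannot.

\section{Applications}\label{sec:app}

\subsection{Divergence, R\'enyi entropy, and differential variability}

Theorem \ref{th:rate} applies directly to $D_k$. For the logarithmic characteristics, $q_\kb$ has to be kept away from zero.

\begin{proposition}\label{pr:log}
Let $q_*>0$ be sufficiently small. Over the pairs $p_X,p_Y\in\Hc$ with $q_\kb\geq q_*$, the minimax risk for $h_\kb$ under $m$-corruption is of order $r_{n,m}$. It is attained by projecting $\hat Q_\kb$ onto $[q_*,M^{k-1}]$ and substituting the result for $q_\kb$.
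\end{proposition}

\noindent\textbf{Example 1.} Let $d=16$ and $\alpha=1$. From clean data, $D_2$ and $h_{1,1}$ can be estimated at the rate $n^{-1/5}$. This rate survives only $\Or(n^{1/5})$ corrupted records, although the term $m/n$ would allow $n^{4/5}$. With $\sqrt n$ corrupted records, the best rate is $n^{-1/6}$.
\medskip

\noindent\textbf{Example 2.} Let $d=1$ and $\alpha=1/8$. For $n^{1/3}\ll m\ll n^{3/4}$, formula \eqref{line} gives $\Rc_{n,m}(q_{2,0})\sim\frac14K^{8/5}(20m/n^2)^{1/5}$.

\subsection{Private release of entropy-type characteristics}

A randomized estimator is \emph{$\eta$-differentially private} if replacing one record changes the probability of any set of outputs by a factor of at most $e^\eta$ (Dwork et al., 2006). This requirement has the same price as corruption of $1/\eta$ records.

\begin{proposition}\label{pr:dp}
Let $q$ be an entropy-type functional of order $k$, and let $1\leq m\leq n$. For clean data, the minimax mean absolute error over $\Hc$ among $(1/m)$-differentially private estimators of $q$ is of order $r_{n,m}$.
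\end{proposition}

\section{Proofs}\label{sec:proofs}

We begin with four lemmas that are shared by the proofs of Theorems \ref{th:rate}--\ref{th:const}. Put $\alpha_*:=\min(\alpha,d/4)$. Since $\|p(\cdot+h)-p\|_2^2\leq2M$ for $p\in\Hc$, we have
\begin{equation}\label{allh}
\|p(\cdot+h)-p\|_2^2\leq C|h|^{2\alpha_*}\quad\mbox{for all }h\in R^d .
\end{equation}
Denote by $\Pi$ the data set in which the two sample sizes are replaced by independent Poisson variables $N_1,N_2$ with mean $n$.

\begin{lemma}\label{l:bias}
Let $\bar p_X,\bar p_Y$ be the averages of $p_X,p_Y\in\Hc$ over the cubes of a grid of side $r$. If $G(0)=0$ and the second derivatives of $G$ are bounded by $A$ on $[0,M]^2$, then
$$
\Big|I(G)-\int G(\bar p_X,\bar p_Y)\Big|\leq CAr^{2\alpha_*} .
$$
\end{lemma}

\noindent{\it Proof.} Expand $G$ at $(\bar p_X,\bar p_Y)$. The linear term integrates to zero on each cube. The remainder is controlled by \eqref{allh}, because
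$$
\|p-\bar p\|_2^2=\frac1{2r^d}\sum_{\mathsf c}\int_{\mathsf c}\int_{\mathsf c}(p(x)-p(y))^2dxdy\leq\frac1{2r^d}\int_{[-r,r]^d}\|p(\cdot+h)-p\|_2^2dh\leq Cr^{2\alpha_*}.
$$
\qed

\begin{lemma}\label{l:var}
Let the two sampled distributions be arbitrary, and let $S$ be a function of two finite unordered samples. Assume that adding a point changes $S$ by at most $A$. Assume also that, when a new observation is added to $N$ independent observations, $S$ changes with probability at most $v(1+N/n)^k$, where $v\leq C$. Then $S$ is $2A$-stable and
$$
\Ex|S(Z)-\Ex S(\Pi)|\leq CA\sqrt{nv} .
$$
\end{lemma}

\noindent{\it Proof.} A replacement is a deletion followed by an addition, which gives the stability. By the Efron--Stein inequality, $\Var\, S(Z)\leq2n\,3^kvA^2$. Passing from $Z$ to $\Pi$ one observation at a time, we get
$$
|\Ex S(Z)-\Ex S(\Pi)|\leq Av\,\Ex\Big[(|N_1-n|+|N_2-n|)\Big(3+\frac{N_1+N_2}n\Big)^k\Big]\leq CAv\sqrt n .
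$$
\qed

\begin{lemma}\label{l:I}
The statistic $\hat I(F)$ is $C\|F\|/n$-stable. For clean data from $p_X,p_Y\in\Hc$,
$$
\Ex|\hat I(F)-I(F)|\leq C\|F\|n^{-2\alpha_*/d} .
$$
\end{lemma}

\noindent{\it Proof.} For $t\in[0,\infty)^2$, let $\Tc_sG(t):=\Ex G_s(J_1,J_2)$, where $J_1,J_2$ are independent Poisson variables with means $t_1/s$ and $t_2/s$. Then $\Tc_sG(0)=0$ and
\begin{equation}\label{meanS}
\Ex S_s(G)(\Pi)=\int\Tc_sG(\bar p_X,\bar p_Y),
\end{equation}
with averages over cubes of volume $1/(ns)$. Integration by parts gives $\Ex g(x+s\Sigma_1)-g(x)=s\Ex g'(x+s\Sigma_1)$, and hence
\begin{equation}\label{diff}
G_s(i+1,j)-G_s(i,j)=s(\partial_1G)_s(i+1,j),
\end{equation}
with a similar identity for $j$. So adding a point changes $S_s(G)$ by at most $\|\nabla G\|_\infty/n$, and changes $\hat I(F)$ by at most $C\|F\|/n$.

Differentiating a Poisson expectation with respect to its mean takes a forward difference. Applying \eqref{diff} twice, we see that the second derivatives of $\Tc_sG$ are bounded by those of $G$, uniformly in $s$.

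For $F(t)=e^{\mathrm i\langle z,t\rangle}$, direct calculation gives
$$
\Tc_sF(t)=\exp\Big(\sum_{l=1}^2\frac{\mathrm iz_lt_l}{1-\mathrm isz_l}\Big),\qquad
\partial_s\Tc_sF(t)=-\sum_{l=1}^2\frac{z_l^2t_l}{(1-\mathrm isz_l)^2}\,\Tc_sF(t)=\Tc_s\Lc F(t).
$$
Thus $F=\Tc_1F-\int_0^1\Tc_s\Lc F\,ds$. Since $|\Tc_sF|\leq1\leq|1-\mathrm isz_l|$ for these exponentials, Fourier inversion extends the identity to $F\in C_c^\infty(R^2)$. Together with \eqref{meanS} and Lemma \ref{l:bias}, it yields
$$
|\Ex\hat I(F)(\Pi)-I(F)|\leq C\|F\|\Big(n^{-2\alpha_*/d}+\int_0^1(ns)^{-2\alpha_*/d}ds\Big).
$$
As $2\alpha_*/d\leq1/2$, the integral converges, and Lemma \ref{l:var} with $v=1$ gives the claim. \qed

\begin{lemma}\label{l:two}
For $i=0,1$, let the data $Z^{(i)}$ be drawn from a random pair of densities, and let $q^{(i)}$ be the corresponding value of the functional. Assume that the densities belong to $\Hc$ with probability $1-\oor(1)$, and that $q^{(i)}=\theta_i+\op(\Delta)$, where $\theta_0,\theta_1$ are non-random and $\Delta:=|\theta_1-\theta_0|$. If the data sets can be coupled so that $P(d_H(Z^{(0)},Z^{(1)})\leq2m)\geq v$, then
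$$
\Rc_{n,m}(q)\geq(v-\oor(1))\Delta/2 .
$$
\end{lemma}

\noindent{\it Proof.} Attach the densities to the coupled data by their conditional distributions. If the distance is at most $2m$, corrupt both data sets into a common one within distance $m$ of each. Otherwise leave them unchanged. Given the densities, these are $m$-corruptions. On an event of probability at least $v-\oor(1)$, the corrupted data coincide, all densities are in $\Hc$, and $|q^{(1)}-q^{(0)}|\geq(1-\oor(1))\Delta$. On this event, the two errors of any estimator add up to at least $(1-\oor(1))\Delta$. \qed
\medskip

All lower bounds use the following construction. Given $0<\kappa\leq1/4$, take a smooth density $p_0\leq M/2$ that equals a constant $b>0$ on $\mathcal U:=[0,1]^d$ and satisfies $\|\nabla p_0\|_2\leq\kappa K$. It is obtained by sufficiently dilating a smooth compactly supported density that is constant and positive near $0$. Divide $\mathcal U$ into $J=\ell^{-d}$ cubes of side $\ell$, called \emph{blocks}, and perturb $p_0$ independently in the different blocks.

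If each perturbation has integral zero, the allocation of the observations to the blocks is independent of the perturbations. Given the allocation, the positions in different blocks are independent, and the positions outside $\mathcal U$ have a fixed law. Two such models can therefore be coupled block by block.
\bigskip

\noindent{\it Proof of Theorem \ref{th:rate}.} Put $\vartheta:=2\alpha/(2\alpha+d_k)$. From \eqref{eps},
\begin{equation}\label{ident}
\ep^{2\alpha}=\max(\rho_n,(m/n^k)^\vartheta),\qquad \bar m=n\lambda^{k-1}\ep^{2\alpha},\qquad \bar m\ep^{2\alpha}\geq1 .
\end{equation}
If $\alpha\geq d/4$, then $\rho_n\leq n^{-1/2}$ and $(m/n^k)^\vartheta=(m/n)^\vartheta(n^{-2\alpha/d})^{1-\vartheta}\leq m/n+n^{-1/2}$. If $\alpha<d/4$ and $\lambda>1$, then $n^{-2\alpha/d}<\ep^{2\alpha}<\bar m/n\leq m/n+n^{-1/2}$. So outside the sparse case, $r_{n,m}\asymp n^{-1/2}+m/n$, and the upper bound follows from Lemma \ref{l:I}.

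Consider the sparse case. Since $j!\,\pi_j(t)/t^j$ is entire and equals $1$ at $0$, we have $\|F_\kb\|\leq C\lambda$. For the data $\Pi$, the first term of $\hat Q_\kb$ has expectation $\int G(\bar p_X,\bar p_Y)$, where $G:=t_1^{k_1}t_2^{k_2}-F_\kb$. A new observation changes $V_\kb$ by at most $1$, and only if its cube already contains at least $k-1$ points. With $N$ points present, this has probability at most $(NM\ep^d)^{k-1}$. Lemmas \ref{l:bias}--\ref{l:I} give
$$
\Ex|\hat Q_\kb(Z')-q_\kb|\leq C\Big(\ep^{2\alpha}+(n\lambda^{k-1})^{-1/2}+\frac m{n\lambda^{k-1}}+\lambda n^{-2\alpha/d}+\frac{\lambda m}n\Big).
$$
By \eqref{ident} and the identity $\lambda n^{-2\alpha/d}=\lambda^{1-2\alpha/d}\ep^{2\alpha}$, each term is at most $\ep^{2\alpha}$. This proves the upper bound.

For the lower bound, choose $\kb$ with $a_\kb\neq0$ and take $p_0$ with $\kappa=1/4$. Fix a smooth function $\psi$ supported in the interior of $\mathcal U$ such that $\int\psi=0$, $\int\psi^k\neq0$, and $|\psi|\leq b/(2k)$.

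For small $u\in R^2$, the densities $p_0+u_1\psi$ and $p_0+u_2\psi$ belong to $\Hc$, and $q$ is a non-constant polynomial in $u$. Choose a segment along which its derivative does not vanish. Two points of this segment at distance $t$ give values of $q$ at distance at least $ct$. The corresponding data have squared Hellinger distance at most $Cnt^2$, and coordinatewise maximal coupling gives $\Ex d_H\leq Cnt$. Taking $t=c\max(n^{-1/2},m/n)$ with small $c$, we obtain from Lemma \ref{l:two} that $\Rc_{n,m}(q)\geq c(n^{-1/2}+m/n)$.

It remains to prove that $\Rc_{n,m}(q)\geq c\ep^{2\alpha}$ in the sparse case. Let $\ell:=1/\lceil1/\ep\rceil$ and $\tau:=c_0\ell^{2\alpha}$, where $c_0$ is small. Define the signed measure
$$
\sigma:=\sum_{u_1=0}^{k_1}\sum_{u_2=0}^{k_2}(-1)^{k-u_1-u_2}\binom{k_1}{u_1}\binom{k_2}{u_2}\delta_{(u_1,u_2)} .
$$
It annihilates $u_1^{j_1}u_2^{j_2}$ unless $j_1\geq k_1$ and $j_2\geq k_2$, and it integrates $u_1^{k_1}u_2^{k_2}$ to $k_1!\,k_2!$. Let $\sigma_1$ and $\sigma_0$ be its positive and negative parts, each of mass $2^{k-1}$. In model $i$, draw $(U_1,U_2)$ independently for each block from $\tau\sigma_i+(1-2^{k-1}\tau)\delta_0$. Add $U_1\psi$ and $U_2\psi$, with the argument rescaled to the block, to the two copies of $p_0$.

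Since $\tau J\to\infty$, at most $2^k\tau J$ blocks are perturbed with probability $1-\oor(1)$. The total perturbation $g$ of either density then satisfies $\|g\|_2^2\leq C\tau$ and $\|\nabla g\|_2^2\leq C\tau\ell^{-2}$. Hence
\begin{equation}\label{member}
\|g(\cdot+h)-g\|_2^2\leq C\tau\min(1,|h|/\ell)^2\leq Cc_0|h|^{2\alpha},
\end{equation}
and both densities are in $\Hc$ if $c_0$ is small. The expectations of $q$ in the two models differ by $\tau a_\kb k_1!\,k_2!\int\psi^k$. The variances are $\Or(\tau/J)=\oor(\tau^2)$.

Consider a block containing $j$ observations, and let $\phi_i$ be the joint density of their rescaled positions in model $i$. Then $\phi_i\geq1/2$ and
$$
\phi_1-\phi_0=\tau\int\prod_l\Big(1+\frac{u_1\psi(x_l)}b\Big)\prod_l\Big(1+\frac{u_2\psi(y_l)}b\Big)\sigma(du).
$$
This vanishes for $j<k$ and is at most $C\tau2^j$ in absolute value otherwise. A block contains $j$ observations with probability at most $(2b\lambda)^j/j!$, and $\lambda\leq1$. Therefore maximal coupling in each block gives
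$$
\Ex d_H\leq C\tau J\lambda^k\leq Cc_0\bar m .
$$
By subadditivity, the squared Hellinger distance between the two laws of the data is at most $C\tau^2J\lambda^k\leq Cc_0^2\bar m\ep^{2\alpha}$.

If $\bar m=m$, the first bound and Markov's inequality give $P(d_H\leq2m)\geq1/2$ for small $c_0$. Otherwise $\bar m\ep^{2\alpha}=1$, and the second bound gives a coupling with $P(d_H=0)\geq1/2$. In both cases, Lemma \ref{l:two} yields $\Rc_{n,m}(q)\geq c\tau$. \qed
\bigskip

\noindent{\it Proof of Theorem \ref{th:huber}.} Here we take $\ep:=(\delta/(n\log n)^{k-1})^{1/(2\alpha+d_k)}$. By the assumptions, for some $c'>0$ and all large $n$,
\begin{equation}\label{hub}
\delta=\ep^{2\alpha}(\lambda\log n)^{k-1}\leq\lambda^{k-1},\qquad \lambda\leq n^{-c'},\qquad n\lambda^{k-1}\ep^{4\alpha}\geq n^{c'} .
\end{equation}
We must show that the risk is of order $\ep^{2\alpha}$.

{\it Upper bound.} The Laguerre polynomials $\mathsf L_j(x)=\sum_l\binom jl(-x)^l/l!$ satisfy $|\mathsf L_j(x)|\leq e^{x/2}$ for $x\geq0$ (Szeg\H{o}, 1975, Section 7.21). If $N$ is Poisson with mean $t$, then
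$$
\Ex\,\mathsf L_N(x)=\sum_{l\geq0}\frac{(-xt)^l}{(l!)^2}=J_0(2\sqrt{xt})\in[-1,1],
$$
where $J_0$ is the Bessel function. Let $L:=(c'/k)\log n$, and define $\phi$ by $\phi(0)=0$ and
$$
\phi(j+1)-\phi(j)=k!\,L^{1-k}\sum_{i=0}^{k-1}(-1)^i\binom{k-1}i\mathsf L_j(iL).
$$
These increments are $\Or(n^{c'/2})$, and they vanish for $j<k-1$. The derivative of $g(t):=\Ex\phi(N)$ is the expected increment. Consequently, $|g'|\leq CL^{1-k}$ on $[0,\infty)$, and $g(t)=t^kH(Lt)$ for a fixed entire function $H$ with $H(0)=1$.

Put $G(t):=\lambda^{-k}g((1-\delta)\lambda t)$ and $F:=t^k-G$, so that $\|F\|\leq C\lambda L$. We use the estimator $S+\hat I(F)$, where
$$
S:=\frac1{n\lambda^{k-1}}\sum_{\mathsf c}\phi(N_{\mathsf c})
$$
and the cubes have side $\ep$. For a Poisson sample from the contaminated law, $N_{\mathsf c}$ has mean $(1-\delta)\lambda\bar p_X+n\delta\mathcal G(\mathsf c)$. The bound on $g'$ and Lemma \ref{l:bias} give
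$$
|\Ex S(\Pi)-I(G)|\leq C\delta(\lambda L)^{1-k}+C\ep^{2\alpha}\leq C\ep^{2\alpha} .
$$

A new observation can change $S$ only if it is an outlier, shares its cube with an outlier, or shares it with $k-1$ genuine points. With $N$ points present, this has probability at most $\delta+N\delta M\ep^d+(NM\ep^d)^{k-1}$. So Lemma \ref{l:var} applies with $v=C\lambda^{k-1}$, and by \eqref{hub},
$$
\Ex|S-\Ex S(\Pi)|\leq Cn^{c'/2}(n\lambda^{k-1})^{-1/2}\leq C\ep^{2\alpha} .
$$
Finally, the data can be obtained from a clean sample by replacing on average $n\delta$ records. By Lemma \ref{l:I}, the error of $\hat I(F)$ is at most $C\lambda L(n^{-2\alpha/d}+\delta)=\oor(\ep^{2\alpha})$.

{\it Lower bound.} Now let $L:=\lceil3\log_2n\rceil$, $A:=1/(8e\lambda L)$, and $y_l:=Al^2$. Note that $A\to\infty$. Define
$$
\omega(u):=\prod_{j=0}^k(u-j)\prod_{l=1}^L\Big(1-\frac u{y_l}\Big),\qquad \sigma:=\sum_{u:\,\omega(u)=0}\frac{\delta_u}{\omega'(u)} .
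$$
Being a multiple of a divided difference, $\sigma$ annihilates all polynomials of degree at most $L$. Its weights satisfy
\begin{equation}\label{weights}
\sigma(\{j\})=\frac{(-1)^{k-j}}{j!\,(k-j)!}+\Or(1/A),\quad 0\leq j\leq k,\qquad\quad|\sigma(\{y_l\})|\leq Cy_l^{-k} .
\end{equation}
The second bound holds because $\prod_{j\leq L,\,j\neq l}|1-l^2/j^2|$ is at least the corresponding infinite product, which equals $1/2$.

Take $p_0$, $\ell$, and $\tau=c_0\ell^{2\alpha}$ as in the preceding proof. This time, let $\psi$ be a non-zero bump with $0\leq\psi\leq\min(1,b/(2k))$. Let $\sigma_1,\sigma_0$ be the positive and negative parts of $\sigma$. In model $i$, draw $U$ independently for each block from $\tau\sigma_i$, completed to a probability by an atom at $0$, and add the rescaled function $U\psi$ to $p_0$. Write the result as $\mu=\mu'+\mu''$, where $\mu''$ collects the bumps with $U>k$. The true density is $p_X:=\mu'/\int\mu'$, and the data are drawn from $\mu/\int\mu$.

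Since $\int\mu'\geq1$, the argument for \eqref{member} shows that $p_X\in\Hc$ with probability $1-\oor(1)$. By \eqref{weights} and \eqref{hub},
$$
\Ex\int\mu''\leq C\tau A^{1-k}\sum_{l\geq1}l^{-2(k-1)}\leq Cc_0\delta .
$$
For small $c_0$, we thus have $\int\mu''\leq\delta$ with probability at least $0.9$. On this event, $\mu/\int\mu\geq(1-\delta)p_X$, so the data follow Huber's model.

By \eqref{weights}, the expectations of $\int(\mu')^k$ in the two models differ by $\tau(\int\psi^k+\oor(1))$. The expectations of $\int\mu'$ are $1+\Or(\tau)$ and differ by $\oor(\tau)$. All four variances are $\oor(\tau^2)$. Hence $q_{k,0}=\theta_i+\op(\tau)$ in model $i$, with $\theta_1-\theta_0\sim\tau\int\psi^k$.

A Poisson process with intensity $2n\mu$ is the union of a process with intensity $2np_0$ and, in each block, a Poisson number of points with density proportional to the bump. The mean $t$ of this number is at most $2\lambda AL^2=L/(4e)$, and its first $L$ moments agree in the two models. Expanding $e^{-t}t^j/j!$ in powers of $t$ and summing over $j$, we bound the total variation distance between the two laws of this number by
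$$
\sum_{r>L}\frac{2^r}{r!}\Big(\frac L{4e}\Big)^r\leq2^{-L}\leq n^{-3} .
$$
By \eqref{hub}, there are $\Or(n^2)$ blocks, so the two processes are at distance $\oor(1)$. With probability $1-\oor(1)$, each contains at least $n$ points, and $n$ randomly selected points form a sample from $\mu/\int\mu$. The two data sets can thus be made equal with probability $1-\oor(1)$. The argument of Lemma \ref{l:two}, on an event of probability at least $0.8-\oor(1)$, gives $\Rc^H_{n,\delta}(q_{k,0})\geq c\tau$. \qed
\bigskip

For the exact constant, we need two more lemmas. The square root of a variogram is subadditive. Therefore $|\sqrt{\gamma(h)}-\sqrt{\gamma(h')}|\leq|h-h'|^\alpha$ for $\gamma\in\Gamma$, and the convex set $\Gamma$ is compact under locally uniform convergence. Call a function $f$ \emph{feasible} if
$$
f=f(0)-\gamma_1+\gamma_0\ \mbox{ for some }\gamma_0,\gamma_1\in\Gamma,\qquad\int f_+\leq1,\qquad\int f_-\leq1 .
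$$

\begin{lemma}\label{l:dual}
We have $\Lambda=\max\{f(0):f\mbox{ is feasible}\}>0$.
\end{lemma}

\noindent{\it Proof.} For feasible $f$ and $w\in\Wc$,
$$
f(0)=\int wf+\int w(\gamma_1-\gamma_0)\leq\Lambda(w).
$$
A small multiple of $e^{-|h|^2}$ is feasible, so $\Lambda>0$.

The expression $\osc(w)+\int w(\gamma_1-\gamma_0)$ is convex in $w\in\Wc$, and it is affine and continuous on the compact convex set $\Gamma^2$. By the minimax theorem (Fan, 1953), there are $\gamma_0,\gamma_1\in\Gamma$ for which it is at least $\Lambda$ for every $w\in\Wc$. Thus $g:=\Lambda-\gamma_1+\gamma_0$ satisfies
\begin{equation}\label{test}
\int wg\leq\osc(w).
\end{equation}
By homogeneity and continuity, \eqref{test} holds for all even, bounded, compactly supported $w$ with $\int w\geq0$. Taking indicators, we get $\int g_+\leq1$.

Let $B_T$ be the centered ball of radius $T$, and let $s_T$ be a median of $g$ on $B_T$. Apply \eqref{test} to a function equal to $\pm1/2$ on the upper and lower halves of $B_T$ with respect to $g$. This gives $\int_{B_T}|g-s_T|\leq2$. In particular, $s_T$ is bounded for $T\geq1$. Also, $s_T\leq2/|B_T|$ because $\int g_+\leq1$. So $s_T$ has a limit point $s\leq0$ as $T\to\infty$, and $f:=g-s$ is integrable by Fatou's lemma.

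For a bounded symmetric set $A$, apply \eqref{test} to $\pm(1_A-|A||B_T|^{-1}1_{B_T})$ and let $T\to\infty$. We obtain $|\int_Af|\leq1$. Hence $f$ is feasible, and $f(0)=\Lambda-s\geq\Lambda$. \qed

\begin{lemma}\label{l:field}
For every $\kappa>0$, there are $B>0$ and random smooth functions $\xi_0,\xi_1$, supported in $(0,B)^d$, with the following properties. They are bounded by a constant, their first and second derivatives have finite expected squared $L_2$-norms, $\Ex\xi_i(x)=0$, and $\int\xi_i=0$. Moreover, with $\Psi(x,y):=\Ex\xi_1(x)\xi_1(y)-\Ex\xi_0(x)\xi_0(y)$,
\begin{align}
B^{-d}\,\Ex\|\xi_i(\cdot+h)-\xi_i\|_2^2&\leq2(1+\kappa)|h|^{2\alpha},\quad h\in R^d,\label{fa}\\
B^{-d}\int\Psi(x,x)dx&\geq\Lambda-\kappa,\label{fb}\\
B^{-d}\iint|\Psi(x,y)|dxdy&\leq2(1+\kappa).\label{fc}
\end{align}
\end{lemma}

\noindent{\it Proof.} Let $f=\Lambda-\gamma_1+\gamma_0$ be feasible, and let $\varphi_s$ be the $N(0,sI)$ density. For $0<s<S$, put $C_i:=\gamma_i*(\varphi_S-\varphi_s)$. By the L\'evy--Khinchine formula, $\gamma_i(h)$ is the sum of a non-negative quadratic form and an integral $\int(1-\cos\langle h,z\rangle)\nu_i(dz)$, where $\int\min(1,|z|^2)\nu_i(dz)<\infty$. Hence $C_i(h)=\int\cos\langle h,z\rangle\mu_i(dz)$, where $\mu_i$ is the sum of a non-negative atom at $0$ and
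$$
(e^{-s|z|^2/2}-e^{-S|z|^2/2})\nu_i(dz).
$$
So $\mu_i$ is finite, has all moments, and satisfies $C_i(0)-C_i\leq\gamma_i$.

The difference $g:=C_1-C_0=f*(\varphi_s-\varphi_S)$ has integral zero. As $s\to0$ and $S\to\infty$, we have $g(0)\to\Lambda$ and
$$
\|g\|_1\leq\|f\|_1+\|f*\varphi_S\|_1\to\|f\|_1+\Big|\int f\Big|=2\max\Big(\int f_+,\int f_-\Big)\leq2 .
$$
Fix $s$, $S$, and a smooth function $0\leq\chi\leq1$ supported in $(0,1)^d$ so that $\|g\|_1<2(1+\kappa)$ and $g(0)\int\chi^2>\Lambda-\kappa$.

Let $\zeta_i(x):=(2C_i(0))^{1/2}\cos(\langle\Omega_i,x\rangle+\Theta)$, where $\Omega_i$ has law $\mu_i/C_i(0)$ and $\Theta$ is an independent uniform phase. If $\mu_i=0$, take $\zeta_i=0$. This field is bounded, has mean zero, and has covariance $C_i$. With $\chi_B:=\chi(\cdot/B)$ and $\bar\chi:=\chi_B/\int\chi_B$, define
$$
\xi_i:=\chi_B\cdot\Big(\zeta_i-\int\bar\chi\zeta_i\Big).
$$
The qualitative properties are immediate. By the triangle inequality, the square root of the left side of \eqref{fa} is at most
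$$
\sqrt2\,|h|^\alpha+C\min(1,|h|/B)\leq(\sqrt2+CB^{-\alpha})|h|^\alpha .
$$
Furthermore,
$$
\Psi(x,y)=\chi_B(x)\chi_B(y)\Big(g(x-y)-g*\bar\chi(x)-g*\bar\chi(y)+\int\bar\chi\,(g*\bar\chi)\Big).
$$
Since $\int g=0$ and $\chi$ is uniformly continuous, $\|g*\bar\chi\|_\infty=\oor(B^{-d})$ as $B\to\infty$. Thus \eqref{fa}--\eqref{fc} hold for large $B$. \qed
\bigskip

\noindent{\it Proof of Theorem \ref{th:const}.} Write $p:=p_X$. Conditions \eqref{range} and \eqref{eps2} give
\begin{equation}\label{reg}
8m=K^2n\lambda\ep^{2\alpha},\qquad\lambda\to0,\qquad m\ep^{2\alpha}\to\infty .
\end{equation}

\noindent{\it (i)} Adding a point increases the two maxima in $W$ by amounts in $[0,\sup w_+]$ and $[0,\sup w_-]$, respectively. The change of $W$ thus lies in a fixed interval of length $\osc(w)$, so $W$ is $\osc(w)$-stable. An $m$-corruption therefore changes $2W/(n\lambda)$ by at most
\begin{equation}\label{e1}
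\osc(w)K^2\ep^{2\alpha}/4 .
\end{equation}
Let $w$ be supported in the ball of radius $R$. A new point changes $W$ only if it is within distance $R\ep$ of an old one. By Lemma \ref{l:var} with $v=C\lambda$ and by \eqref{reg},
\begin{equation}\label{e2}
\frac2{n\lambda}\Ex|W(Z)-\Ex W(\Pi)|\leq C(n\lambda)^{-1/2}=\oor(\ep^{2\alpha}).
\end{equation}

Next we compute $\Ex W(\Pi)$. By M\"obius inversion, $W$ is the sum of the functions $u_j$ over all subsets of the sample. These functions are symmetric and translation invariant, with $u_1=0$, $u_2=w((x_1-x_2)/\ep)$, and $|u_j|\leq C^j$. Join two points if their distance is at most $R\ep$. Since $W$ is additive over the components of this graph, $u_j$ vanishes on disconnected configurations. By Cayley's formula, the connected configurations with given $x_1$ have volume at most $j^{j-2}(C\ep^d)^{j-1}$. It follows that $|c_j|\leq C^jj!$, so $\|F_w\|\leq C\lambda$. It also follows that, for small $\lambda$, the series
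$$
\Ex W(\Pi)=\sum_{j\geq2}\frac{n^j}{j!}\int u_j(x_1,\ldots,x_j)\prod_{l=1}^jp(x_l)\,dx
$$
converges absolutely.

The function $\prod_lt_l-j^{-1}\sum_lt_l^j$ and its gradient vanish on the diagonal. By Taylor's formula, its absolute value on $[0,M]^j$ is at most $C^j\sum_l(t_l-t_1)^2$. For $j\geq3$, replace $\prod_lp(x_l)$ by $j^{-1}\sum_lp(x_l)^j$. To bound the error, first integrate over $x_1$ with the differences $x_l-x_1$ fixed. These differences have length at most $jR\ep$, so \eqref{allh} bounds the error in the $j$th term by $C^jn\lambda^{j-1}\ep^{2\alpha}$. Summing, we get
\begin{equation}\label{e3}
\frac{2\Ex W(\Pi)}{n\lambda}=q_{2,0}-\frac{K^2\ep^{2\alpha}}2\int w\gamma_p+I(F_w)+\Or(\lambda\ep^{2\alpha}),
\end{equation}
where $\gamma_p(h):=\|p(\cdot+\ep h)-p\|_2^2/(K^2\ep^{2\alpha})$.

The function $\gamma_p$ is a variogram and is at most $|h|^{2\alpha}$ for $|h|\leq1/\ep$. As $\ep\to0$, every sequence of such functions has a subsequence converging locally uniformly to a member of $\Gamma$. Hence, uniformly in $p$,
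\begin{equation}\label{e4}
\beta^-(w)-\oor(1)\leq\int w\gamma_p\leq\beta^+(w)+\oor(1).
\end{equation}
By Lemma \ref{l:I}, the error of $\hat I(F_w)$ under $m$-corruption is at most $C\lambda(n^{-2\alpha/d}+m/n)=\oor(\ep^{2\alpha})$. Combining this with \eqref{e1}--\eqref{e4} proves {\it (i)}.
\medskip

\noindent{\it (ii)} In view of {\it (i)} and Lemma \ref{l:dual}, only the lower bound remains. Fix a small $\kappa>0$, the corresponding density $p_0$, and $B,\xi_0,\xi_1$ from Lemma \ref{l:field}. Changing $\ep$ by a factor $1+\oor(1)$, we may take blocks of side $\ell=B\ep$. In model $i$, let $\Xi$ be the sum of independent copies of $\xi_i$, translated to the $J$ cubes of side $B$ that tile $\ep^{-1}\mathcal U$. Define
$$
p(x):=p_0(x)+a\,\Xi(x/\ep),\qquad a^2:=(1-2\kappa)^2K^2\ep^{2\alpha}/2 .
$$
Since $a\to0$, this is a density bounded by $M$ for large $n$.

To check the H\"older condition, put $T(h):=(JB^d)^{-1/2}\|\Xi(\cdot+h)-\Xi\|_2$. We claim that, with probability $1-\oor(1)$,
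\begin{equation}\label{unif}
T(h)\leq\sqrt2\,(1+\kappa)|h|^\alpha\quad\mbox{for all }h .
\end{equation}
The function $T$ is bounded by a constant, so it suffices to consider $|h|\leq R'$ for a fixed $R'$. For fixed $h$, the variable $JT(h)^2$ is a sum of $\Or(J)$ bounded terms, each dependent on a bounded number of the others. So $\Var(T(h)^2)\to0$. By independence and $\Ex\xi_i=0$, the mean of $T(h)^2$ is the left side of \eqref{fa}. Next, for a unit vector $\mathbf e$,
$$
T(t\mathbf e)/t=(JB^d)^{-1/2}\Big\|\int_0^1\partial_{\mathbf e}\Xi(\cdot+st\mathbf e)ds\Big\|_2 .
$$
This is Lipschitz in $(t,\mathbf e)$, $0<t\leq R'$, with constant $CJ^{-1/2}(\|\nabla\Xi\|_2+\|\nabla^2\Xi\|_2)$, whose second moment is bounded. A finite net now shows that $T(h)\leq\sqrt{2(1+\kappa)}\,|h|^\alpha+\op(1)|h|$ uniformly in $|h|\leq R'$. This proves \eqref{unif}. On this event, for $|h|\leq1$,
$$
\|p(\cdot+h)-p\|_2\leq\kappa K|h|+aT(h/\ep)\leq(\kappa+(1-2\kappa)(1+\kappa))K|h|^\alpha\leq K|h|^\alpha,
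$$
and so $p\in\Hc$.

We have $\int p^2=\int p_0^2+a^2(JB^d)^{-1}\|\Xi\|_2^2$. By the law of large numbers and \eqref{fb}, $q_{2,0}=\theta_i+\op(a^2)$ in model $i$, where $\theta_1-\theta_0\geq a^2(\Lambda-\kappa)$.

Finally, we couple the data, using the same allocation to blocks. A single observation in a block is uniform in both models and needs no change. Two observations have the joint density $1+(a/b)^2\Ex\xi_i(x)\xi_i(y)$ with respect to the uniform law, and its marginals are uniform. Keep the first observation the same and couple the second maximally. By \eqref{fc}, one record differs with probability
$$
\frac{a^2}{2b^2B^{2d}}\iint|\Psi|\leq(1+\kappa)\frac{a^2}{b^2B^d},
$$
and otherwise none does.

The number of blocks with two observations is at most the number of pairs sharing a block. The latter has mean $\binom n2b^2/J\sim n\lambda b^2B^d/2\to\infty$ and variance $\Or(n\lambda)$. Given the allocation, the blocks are coupled independently. Since $m\to\infty$, Chebyshev's inequality shows that these blocks contribute to $d_H$ at most
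$$
(1+\op(1))(1+\kappa)n\lambda a^2/2=(1+\op(1))(1+\kappa)(1-2\kappa)^2\,2m .
$$
In a block with $j\geq3$ observations, both joint densities are $1+\Or(2^ja^2)$, because the terms linear in $a$ vanish. Under maximal coupling, such blocks contribute on average $\Or(a^2J\lambda^3)=\Or(\lambda m)=\oor(m)$.

Thus $P(d_H\leq2m)\to1$, and Lemma \ref{l:two} gives
$$
\Rc_{n,m}(q_{2,0})\geq(1-\oor(1))(1-2\kappa)^2(\Lambda-\kappa)K^2\ep^{2\alpha}/4 .
$$
It remains to let $\kappa\to0$. \qed
\bigskip

\noindent{\it Proof of Theorem \ref{th:ball}.} {\it (i)} The radius $r_0$ satisfies $\int(r_0^{2\alpha}-|h|^{2\alpha})_+dh=1$. Suppose that $f$ is positive definite and satisfies \eqref{crit}. Then $\int f(h)e^{-|h|^2/S}dh\geq0$ for all $S>0$, so $\int f_-\leq\int f_+$. Hence $r_0^{2\alpha}f(\cdot/r_0)$ is feasible with $\gamma_0=0$, and $\Lambda=\Lambda_0$ by Lemma \ref{l:dual}.

Conversely, let $f=r_0^{2\alpha}-\gamma_1+\gamma_0$ be feasible. Since $f\geq r_0^{2\alpha}-|h|^{2\alpha}$ and $\int f_+\leq1$, equality holds on the ball of radius $r_0$, and $f\leq0$ outside it. In particular, $\gamma_0$ vanishes on the ball, and by subadditivity it vanishes everywhere. In the notation of the proof of Lemma \ref{l:field}, $f$ is then the pointwise limit of the positive definite functions $C_1$. Rescaling gives \eqref{crit}.
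\medskip

\noindent{\it (ii)} If a positive definite $f$ satisfies \eqref{crit} for $\alpha$, then $1-(1-f)^{\alpha'/\alpha}$ satisfies it for any $\alpha'<\alpha$. This function is positive definite, being a power series in $f$ with non-negative coefficients. The function $(1-|h|^{1/2})_+$ is positive definite on $R^2$ (Pasenchenko, 1996), and on $R$ by P\'olya's criterion. This settles the case $d\leq2$.

For $d=3$, put $\theta:=2\alpha\leq1$ and $f(h):=g(|h|)/|h|$, where
$$
g(r):=r-r^{1+\theta}\ \mbox{ for }r\leq1,\qquad g(r):=-\theta(r-1)e^{-10(r-1)}\ \mbox{ for }r>1 .
$$
Condition \eqref{crit} holds because $r^\theta-1\geq\theta(r-1)/r$. Positive definiteness amounts to
$$
\tilde g(t):=\int_0^\infty g(r)\sin(tr)dr\geq0,\quad t>0 .
$$
For $t\leq2$, we use $\sin(tr)\geq0.45tr$ on $[0,1]$ and $|\sin(tr)|\leq tr$ elsewhere. This gives $\tilde g(t)\geq\theta t(0.45/12-0.012)>0$. For $t\geq2$, integration by parts gives
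$$
\frac{t^2\tilde g(t)}\theta=(1+\theta)t^{-\theta}\int_0^tx^{\theta-1}\sin x\,dx-{\rm Im}\Big[e^{\mathrm it}\Big(1+\frac{t^2}{(10-\mathrm it)^2}\Big)\Big].
$$
The expression in square brackets has modulus $10\sqrt{100+4t^2}/(100+t^2)\leq\min(2/\sqrt3,20/t)$. As $\theta\to0$, the integral converges, uniformly in $t\geq2$, to ${\rm Si}(t)\geq{\rm Si}(2\pi)>1.41$. For small $\theta$, the right side is therefore at least $1.4t^{-\theta}-\min(2/\sqrt3,20/t)>0$.
\medskip

\noindent{\it (iii)} We use the turning bands reduction familiar from the local theory of power variograms (see, e.g., Gneiting et al., 2001). Suppose that a positive definite $f$ satisfies \eqref{crit}. As in {\it (ii)}, we may assume that $\theta=2\alpha$ is arbitrarily small. Averaging over rotations, we may also assume that $f$ is radial. Then $f(h)=\Ex f_1(|h|V)$, where $V$ is the first coordinate of a uniform unit vector in $R^d$, and $f_1$ is even and positive definite on $R$. Uniqueness for this Abel equation gives
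$$
f_1(t)=1-|t|^\theta/\Ex|V|^\theta,\quad|t|\leq1 .
$$

Let $S,S'$ be independent with the arcsine law on $[0,1]$. From $\Ex f_1(S-S')\geq0$ we get $\Ex|S-S'|^\theta\leq\Ex|V|^\theta$. Letting $\theta\to0$ yields
$$
\Ex\log|V|\geq\Ex\log|S-S'|=-\log4 .
$$
But $V^2$ has the beta distribution with parameters $1/2$ and $(d-1)/2$. So $\Ex\log|V|$ decreases in $d$, and for $d=6$ it equals $-\log2-3/4<-\log4$. This is a contradiction, and {\it (i)} gives $\Lambda<\Lambda_0$. \qed
\bigskip

\noindent{\it Proof of Proposition \ref{pr:log}.} The logarithm is bi-Lipschitz on $[q_*,M^{k-1}]$. All densities in the lower bound of Theorem \ref{th:rate} are at least $b/2$ on $\mathcal U$, so that bound remains valid on the smaller class if $q_*\leq(b/2)^k$. \qed
\bigskip

\noindent{\it Proof of Proposition \ref{pr:dp}.} By the proof of Theorem \ref{th:rate}, the estimator $\sum a_\kb\hat Q_\kb$ is $s$-stable with $ms\leq Cr_{n,m}$. Adding Laplace noise of scale $ms$ makes it $(1/m)$-differentially private and increases its error by at most $ms$.

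For the lower bound, use the couplings from the same proof. When $d_H\leq2m$, the two conditional laws of a private estimator have likelihood ratio between $e^{-2}$ and $e^2$. The two outputs can then be made equal with conditional probability at least $e^{-2}$, and the argument of Lemma \ref{l:two} applies. \qed

\section*{References}
\begin{list}{}{\leftmargin=0.2in \itemindent=-0.2in \itemsep=1pt}
\small
\item Acharya, J., Sun, Z., Zhang, H., 2018, Differentially private testing of identity and closeness of discrete distributions, Adv.\ Neural Inf.\ Process.\ Syst.\ 31.

\item Bickel, P.J., Ritov, Y., 1988, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhy\=a Ser.\ A 50, 381--393.

\item Birg\'e, L., Massart, P., 1995, Estimation of integral functionals of a density, Ann.\ Statist.\ 23, 11--29.

\item Blanc, G., Valiant, G., 2024, Adaptive and oblivious statistical adversaries are equivalent, arXiv:2410.13548.

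\item Canonne, C.L., Jain, A., Kamath, G., Li, J., 2022, The price of tolerance in distribution testing, Proc.\ 35th Conference on Learning Theory.

\item Canonne, C.L., Hopkins, S.B., Li, J., Liu, A., Narayanan, S., 2023, The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination, Proc.\ 64th IEEE Symposium on Foundations of Computer Science.

\item Chen, M., Gao, C., Ren, Z., 2018, Robust covariance and scatter matrix estimation under Huber's contamination model, Ann.\ Statist.\ 46, 1932--1960.

\item Donoho, D.L., 1994, Statistical estimation and optimal recovery, Ann.\ Statist.\ 22, 238--270.

\item Dwork, C., McSherry, F., Nissim, K., Smith, A., 2006, Calibrating noise to sensitivity in private data analysis, Lecture Notes in Comput.\ Sci.\ 3876, 265--284.

\item Fan, K., 1953, Minimax theorems, Proc.\ Nat.\ Acad.\ Sci.\ USA 39, 42--47.

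\item Gin\'e, E., Nickl, R., 2008, A simple adaptive estimator of the integrated square of a density, Bernoulli 14, 47--61.

\item Gneiting, T., Sasv\'ari, Z., Schlather, M., 2001, Analogies and correspondences between variograms and covariance functions, Adv.\ Appl.\ Probab.\ 33, 617--630.

\item Goldenshluger, A., Lepski, O., 2020, Minimax estimation of norms of a probability density: I.\ Lower bounds, arXiv:2008.10979.

\item Huber, P.J., 1964, Robust estimation of a location parameter, Ann.\ Math.\ Statist.\ 35, 73--101.

\item K\"allberg, D., Leonenko, N., Seleznjev, O., 2012, Statistical inference for R\'enyi entropy functionals, Lecture Notes in Comput.\ Sci.\ 7260, 36--51.

\item K\"allberg, D., Seleznjev, O., 2012, Estimation of entropy-type integral functionals, arXiv:1209.2544.

\item Kania, L., Manole, T., Wasserman, L., Balakrishnan, S., 2025, Testing imprecise hypotheses, arXiv:2510.20717.

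\item Kasiviswanathan, S.P., Nissim, K., Raskhodnikova, S., Smith, A., 2013, Analyzing graphs with node differential privacy, Lecture Notes in Comput.\ Sci.\ 7785, 457--476.

\item Kerkyacharian, G., Picard, D., 1996, Estimating nonquadratic functionals of a density using Haar wavelets, Ann.\ Statist.\ 24, 485--507.

\item Lepski, O., Nemirovski, A., Spokoiny, V., 1999, On estimation of the $L_r$ norm of a regression function, Probab.\ Theory Related Fields 113, 221--253.

\item Liu, H., Gao, C., 2019, Density estimation with contamination: minimax rates and theory of adaptation, Electron.\ J.\ Stat.\ 13, 3613--3653.

\item Paninski, L., 2008, A coincidence-based test for uniformity given very sparsely sampled discrete data, IEEE Trans.\ Inform.\ Theory 54, 4750--4755.

\item Pasenchenko, O.Yu., 1996, Sufficient conditions for the characteristic function of a two-dimensional isotropic distribution, Theory Probab.\ Math.\ Statist.\ 53, 149--152.

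\item Szeg\H{o}, G., 1975, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence.

\item Uppal, A., Singh, S., P\'oczos, B., 2020, Robust density estimation under Besov IPM losses, arXiv:2004.08597.

\item Wu, Y., Yang, P., 2016, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans.\ Inform.\ Theory 62, 3702--3720.
\end{list}

\end{document}
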